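# Super-Convergence of Stationary MMD Points via Weak Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum mean discrepancy (MMD) is the worst-case error of a cubature rule over the unit ball of a reproducing kernel Hilbert space. The main theorem of Chen, Karvonen, Kanagawa, Briol and Oates asserts that, for stationary MMD points, the error on a fixed integrand is of smaller order than the MMD. We give a short proof in which one weak limit replaces their three denseness lemmas. The proof also shows that the published statement needs a correction. If the space contains a function equal to one on the support of the target, then one direction in the space may be exceptional. The statement then fails in general, already for the Gaussian kernel and the uniform distribution on a circle. Under the original hypotheses, we obtain the original conclusion whenever there is no such function, and a necessary and sufficient condition for it otherwise.

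## 1 Introduction

Let $\mu$ be a probability distribution on $\mathbb R^d$, approximated by $\mu_n=\frac1n\sum_{i=1}^n\delta_{x_i}$. The nodes $x_i\in\mathbb R^d$ may depend on $n$. For $f$ in the reproducing kernel Hilbert space (RKHS) $\mathcal H$ of a kernel $k$, the integration error

$$E_n(f):=\frac1n\sum_{i=1}^n f(x_i)-\int f\,\mathrm d\mu$$

obeys the worst-case bound

$$|E_n(f)|\le \|f\|_{\mathcal H}\operatorname{MMD}(\mu,\mu_n).\tag{1}$$

Chen et al. [1] call the nodes *stationary MMD points* if they have two properties.

**Convergence:** $\operatorname{MMD}(\mu,\mu_n)\to0$.

**Stationarity:** $\nabla_{x_i}\operatorname{MMD}^2(\mu,\mu_n)=0$ for every $n$ and every $i\le n$.

Their main theorem [1, Theorem 3.4] states that such points are *super-convergent*: for each $f$ in a large class,

$$E_n(f)=o\big(\operatorname{MMD}(\mu,\mu_n)\big).\tag{2}$$

The proof constructs, in several stages, an approximation of $f$ that the rule integrates exactly. This suggests a question:

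*Can super-convergence be obtained by passing to the limit in the stationarity equation?*

**Our Contributions:** We show that it can. After subtracting the part of the integrand that stationarity integrates exactly, one is left with a residual whose gradient vanishes at every node. Any weak limit of these residuals is therefore constant on the support of $\mu$ (Proposition 3.1). The theorem follows by taking one inner product (Theorem 3.2).

The published theorem cannot be proved verbatim, because **it is false as stated** (Proposition 4.1). The only obstruction is a function $w\in\mathcal H$ equal to one on the support. Under the hypotheses of [1], we prove

$$E_n(f)=\lambda E_n(w)+o\big(\operatorname{MMD}(\mu,\mu_n)\big),$$

where $\lambda$ is the coefficient of the integrand along $w$. The extra term is absent for every target of full support, for the Gaussian kernel when the support has an interior point, and whenever the nodes lie in the support (Corollary 3.3). The separate results of [1] on computing stationary points are not treated here.

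## 2 Related Work

**Stationary MMD Points:** The only earlier argument for (2) that we know of is the one in [1]. It uses two propositions and four supporting lemmas. The lemmas justify differentiation under the integral (B.1), show that the nodes become dense in the support (B.4), approximate the integrand by kernel derivatives centred in the support (B.5), and move those centres to nearby nodes (B.6). We use none of the four.

Three ideas are taken from [1]. These are exactness on kernel derivatives, the resulting control variate bound (credited there to Bakhvalov), and the use of curves to pass from a zero gradient to constancy.

**Kernel Approximation:** Moving centres to nearby nodes is a standard way to prove convergence of kernel interpolants; see Iske [2]. Super-convergence for interpolation is studied by Schaback [3]. Proving convergence of orthogonal projections by identifying their weak limits is also classical, and underlies the convergence theory of Mosco [4].

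**Gradient Flows:** The expression of the MMD gradient through the witness function is standard [5]. Logarajah et al. [6] use it to study weighted stationary points in one dimension. For energy kernels, Rosenzweig et al. [7] pass from particle critical points to continuum critical points, and construct saddle configurations that converge to the target. Our limit passage is of the same kind. Here the witness itself tends to zero, so we apply it to other functions that share the witness's critical points at the nodes.

The individual tools are thus familiar. What we add is their use to shorten the proof, together with the corrected statement and the counterexample.

## 3 Numerical Integration via Weak Limits

This section contains the whole proof.

**Set-Up and Notation:** Let $k$ be a positive semi-definite kernel on $\mathbb R^d$, and write $\langle\cdot,\cdot\rangle$ for the inner product of $\mathcal H$. The symbols $\partial_\ell k$ and $\partial_{\ell+d}k$ denote derivatives in the $\ell$-th coordinate of the first and second argument. Put $\mathcal X=\operatorname{supp}\mu$ and

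$$\mathcal H_{\mathcal X}=\overline{\operatorname{span}}\{k(x,\cdot):x\in\mathcal X\},\qquad \mathcal G_n=\operatorname{span}\{\partial_\ell k(x_i,\cdot):i\le n,\ \ell\le d\}.$$

The semi-norm of [1], defined for $f\in\mathbb R+\mathcal H$, is

$$|f|_n=\inf\{\|r\|_{\mathcal H}: f=c+g+r,\ c\in\mathbb R,\ g\in\mathcal G_n,\ r\in\mathcal H\}.$$

**Assumption 1** (Integrability and differentiability). *The elements of $\mathcal H$ are $\mu$-integrable, and each $\partial_\ell\partial_{\ell+d}k$ exists and is continuous.*

Integrability is presupposed by the theorem of [1], which integrates every element of $\mathcal H$. The two uniform bounds in Assumption 1 of [1] are not needed.

We use one textbook result [8, Lemma 4.34]: if $\partial_\ell\partial_{\ell+d}k$ exists and is continuous, then the $\mathcal H$-valued map $x\mapsto k(x,\cdot)$ has a norm-continuous partial derivative $\partial_\ell k(x,\cdot)$. Hence every $u\in\mathcal H$ is continuously differentiable, with

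$$\partial_\ell u(x)=\langle u,\partial_\ell k(x,\cdot)\rangle.\tag{3}$$

In particular, $\mathcal G_n^\perp$ consists of the functions whose gradient vanishes at every node.

Convergence in $\mathcal H$ implies pointwise convergence, so the inclusion $\mathcal H\to L^1(\mu)$ is bounded by the closed graph theorem. Let $m_\mu\in\mathcal H$ represent integration against $\mu$. The *witness* $\xi_n=\frac1n\sum_i k(x_i,\cdot)-m_\mu$ then satisfies

$$E_n(h)=\langle h,\xi_n\rangle\quad(h\in\mathcal H),\qquad \operatorname{MMD}(\mu,\mu_n)=\|\xi_n\|_{\mathcal H},\qquad \nabla_{x_i}\|\xi_n\|_{\mathcal H}^2=\tfrac2n\nabla\xi_n(x_i).\tag{4}$$

The last identity follows from the chain rule and (3). So stationarity says that $\xi_n\in\mathcal G_n^\perp$.

The other two assumptions are those of [1].

**Assumption 2** (Connected support). *Any two points of $\mathcal X$ are joined by a piecewise $C^1$ curve in $\mathcal X$.*

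**Assumption 3** ($C_0$-universality). *$\mathcal H\cap C_0(\mathbb R^d)$ is dense in $C_0(\mathbb R^d)$ in the uniform norm.*

**Proposition 3.1** (Weak limits are constant on the support). *Let Assumptions 1–3 hold. Suppose that, along some sequence of indices, $\operatorname{MMD}(\mu,\mu_n)\to0$, $u_n\to u$ weakly in $\mathcal H$, and $\int\|\nabla u_n\|\,\mathrm d\mu_n\to0$. Then $u$ is constant on $\mathcal X$.*

*Proof of Proposition 3.1.* For any continuous $\varphi:\mathbb R^d\to[0,1]$ with compact support $K$,

$$\int\varphi\,\|\nabla u\|\,\mathrm d\mu=\lim_n\int\varphi\,\|\nabla u\|\,\mathrm d\mu_n=\lim_n\int\varphi\,\|\nabla u_n\|\,\mathrm d\mu_n=0 .$$

The first equality holds because $E_n(g)\to0$ for $g\in\mathcal H$ by (1), and hence for $g\in C_0(\mathbb R^d)$ by uniform approximation. The second holds because $\nabla u_n\to\nabla u$ uniformly on $K$. This follows from (3), since weak convergence of a sequence is uniform on the norm-compact sets $\{\partial_\ell k(x,\cdot):x\in K\}$.

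Thus the continuous function $\nabla u$ vanishes on $\mathcal X$. Integrating it along the curves of Assumption 2 shows that $u$ is constant there. ∎

To state the theorem, note that $\mathcal H_{\mathcal X}^\perp$ consists of the functions that vanish on $\mathcal X$. Projection onto $\mathcal H_{\mathcal X}$ therefore preserves values on $\mathcal X$, and those values determine the projection. If some element of $\mathcal H$ equals $1$ on $\mathcal X$, let $w$ be its projection onto $\mathcal H_{\mathcal X}$. Otherwise let $w=0$. In both cases,

$$u\in\mathcal H\text{ constant on }\mathcal X\quad\Longrightarrow\quad u\in\mathbb Rw+\mathcal H_{\mathcal X}^\perp.\tag{5}$$

**Theorem 3.2** (Super-convergence). *Let the nodes be stationary MMD points and let Assumption 1 hold. Then, for all $n$ and all $f\in\mathbb R+\mathcal H$,*

$$|E_n(f)|\le|f|_n\operatorname{MMD}(\mu,\mu_n).\tag{6}$$

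*Let Assumptions 2 and 3 hold as well. Take $f=c+h$ with $c\in\mathbb R$ and $h\in\mathcal H_{\mathcal X}$, and let $\lambda w$ be the orthogonal projection of $h$ onto $\mathbb Rw$. Then $|f-\lambda w|_n\to0$. Consequently,*

$$|f|_n=|\lambda|\,|w|_n+o(1),\qquad E_n(f)=\lambda E_n(w)+o\big(\operatorname{MMD}(\mu,\mu_n)\big).\tag{7}$$

*Proof of Theorem 3.2.* If $f=c+g+r$ with $g\in\mathcal G_n$ and $r\in\mathcal H$, then $E_n(f)=\langle r,\xi_n\rangle$, because $E_n(1)=0$ and $\xi_n\perp\mathcal G_n$. Cauchy–Schwarz gives (6).

Now put $h_0=h-\lambda w$, and let $r_n$ be the projection of $h_0$ onto $\mathcal G_n^\perp$. As $\mathcal G_n$ is finite-dimensional, $h_0-r_n\in\mathcal G_n$. Hence

$$|f-\lambda w|_n^2\le\|r_n\|_{\mathcal H}^2=\langle h_0,r_n\rangle .$$

The sequence $(r_n)$ is bounded, so each of its subsequences has a weakly convergent subsequence. Since $\nabla r_n$ vanishes at the nodes, any such limit is constant on $\mathcal X$ by Proposition 3.1, and so is orthogonal to $h_0$ by (5). Therefore $\langle h_0,r_n\rangle\to0$. The triangle inequality and (6) now give (7). ∎

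Theorem 3.4 of [1] consists of (6) and the following assertion, under Assumptions 1–3:

> **(S)** If $f=c+h$, where $c\in\mathbb R$ and $h\in\mathcal H_{\mathcal X}$ is non-constant on $\mathcal X$, then $|f|_n\to0$, and so (2) holds.

The next result determines when this is true.

**Corollary 3.3** (Validity of the published statement). *Let the nodes be stationary MMD points and let Assumptions 1–3 hold.*

*(a) If no element of $\mathcal H$ equals $1$ on $\mathcal X$, or if $\mathcal X=\mathbb R^d$, then (S) holds, even without the non-constancy condition.*

*(b) If $\mathcal X$ has more than one point, then (S) holds if and only if $|w|_n\to0$. If $\mathcal X$ is a single point, (S) is vacuous.*

*(c) If the nodes lie in $\mathcal X$, then (2) holds for every $f\in\mathbb R+\mathcal H$.*

*Proof of Corollary 3.3.* (a) Here $w$ is identically $0$ or identically $1$. So $|w|_n=0$ and $E_n(w)=0$ in (7).

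(b) Sufficiency follows from (7). For necessity, Assumption 3 provides an element of $\mathcal H$ that is non-constant on $\mathcal X$. Let $h$ be its projection onto $\mathcal H_{\mathcal X}$. Then (S) applies to both $h$ and $h+w$, so $|w|_n\le|h|_n+|h+w|_n\to0$.

(c) Both $\mu$ and $\mu_n$ are concentrated on $\mathcal X$, so $E_n$ vanishes on $w$ and on $\mathcal H_{\mathcal X}^\perp$. Apply (7). ∎

**Remark 3.4** (Examples). Part (a) covers the Gaussian mixture targets of [1], and every unbounded $\mathcal X$ when $\mathcal H\subset C_0(\mathbb R^d)$. It also covers the Gaussian kernel whenever $\mathcal X$ has an interior point, since no non-zero element of that RKHS is constant on a non-empty open set [8, Corollary 4.44].

**Remark 3.5** (Approximate stationarity). For the second relation in (7), stationarity can be weakened to

$$\sum_{i=1}^n\|\nabla_{x_i}\operatorname{MMD}(\mu,\mu_n)\|\to0,$$

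where indices with zero MMD are discarded. By (4), this sum equals $\int\|\nabla u_n\|\,\mathrm d\mu_n$ for $u_n=\xi_n/\|\xi_n\|_{\mathcal H}$. The same subsequence argument, with $u_n$ in place of $r_n$, gives $E_n(h_0)/\operatorname{MMD}(\mu,\mu_n)=\langle h_0,u_n\rangle\to0$.

## 4 The Exceptional Direction

This section shows that the terms in $w$ cannot be deleted from (7). It plays no part in the proof above.

**Proposition 4.1** (Counterexample to the published statement). *Let $k(x,y)=\exp(-\|x-y\|^2/2)$ on $\mathbb R^2$, let $\mu$ be uniform on the unit circle, and let $h=k(z_0,\cdot)$ with $z_0=(1,0)$. There are stationary MMD points for which $E_n(h)/\operatorname{MMD}(\mu,\mu_n)$ converges to a non-zero limit.*

The proof is in Appendix A. It places one node at the origin and the others at the vertices of a regular polygon. All the assumptions of [1] hold, and $h\in\mathcal H_{\mathcal X}$ is non-constant on $\mathcal X$. In view of (6), both conclusions of (S) fail.

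**Remark 4.2** (The gap in the earlier argument). Lemma B.5 of [1] claims that every $h\in\mathcal H_{\mathcal X}$ that is non-constant on $\mathcal X$ lies in the closed span of $\{\partial_\ell k(x,\cdot):x\in\mathcal X,\ \ell\le d\}$. Its proof applies the orthogonal complement test for denseness within the set of non-constant functions together with zero. When $w\ne0$, that set is not a linear subspace. A non-constant function can have a non-zero component along a function whose gradient vanishes on $\mathcal X$. The functions $h$ and $q$ of Appendix A are such a pair.

## 5 Discussion

Super-convergence follows from one compactness argument: functions with a critical point at every node have weak limits that are constant on the support. No approximation of the integrand has to be constructed. The argument also tolerates inexact stationarity and isolates the one direction in which the conclusion can fail.

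Like the argument of [1], it gives no rate for the ratio of the error to the MMD. We also do not claim that the configurations in Proposition 4.1 are local minimisers. Whether the exceptional term can persist for minimisers is not settled here.

## Appendix A: Proof of Proposition 4.1

**Construction:** Write $z_\theta=(\cos\theta,\sin\theta)$. For $n\ge4$ and $s\in[0,2]$, put $\theta_j=2\pi j/(n-1)$ and

$$m(s)=\frac1{2\pi}\int_0^{2\pi}k(sz_\theta,\cdot)\,\mathrm d\theta,\qquad m_n(s)=\frac1{n-1}\sum_{j=1}^{n-1}k(sz_{\theta_j},\cdot).$$

The integrand is a smooth $\mathcal H$-valued function of $(s,\theta)$, periodic in $\theta$. By the error bound for the trapezoidal rule, $m_n-m$ and $m_n'-m'$ are $O(n^{-2})$ in norm, uniformly in $s$.

The $n$ nodes $0,sz_{\theta_1},\dots,sz_{\theta_{n-1}}$ have witness

$$\xi_{n,s}=\tfrac1n\,m(0)+\big(1-\tfrac1n\big)m_n(s)-m(1).$$

Choose $s_n\in[0,2]$ to minimise its norm, and write $\xi_n=\xi_{n,s_n}$.

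**Convergence:** We have $\|\xi_n\|_{\mathcal H}\le\|\xi_{n,1}\|_{\mathcal H}=O(1/n)$. It follows that $m(s_n)\to m(1)$. The map $m$ is continuous, and it is injective by universality, so $s_n\to1$.

**Stationarity:** For large $n$ the minimiser is interior, so

$$\langle\xi_n,m_n'(s_n)\rangle=0.\tag{8}$$

The function $\xi_n$ is invariant under the symmetries of the polygon. Hence $\nabla\xi_n(0)=0$, and $\nabla\xi_n(s_nz_{\theta_j})=\rho z_{\theta_j}$ with $\rho$ independent of $j$. By (3), the left side of (8) equals $\rho$. So the nodes are stationary by (4). For the finitely many remaining $n$, put all nodes at the origin, which is stationary by symmetry.

**Inner Products:** Let $I_0(t)=\sum_{j\ge0}(t/2)^{2j}/(j!)^2=\frac1{2\pi}\int_0^{2\pi}e^{t\cos\theta}\,\mathrm d\theta$. Then

$$\langle m(s),m(t)\rangle=e^{-(s^2+t^2)/2}I_0(st).\tag{9}$$

Put $a=I_0(1)$ and $b=I_0'(1)$. The series gives $a>5/4$ and $b>1/2$, and Bessel's equation gives $a-b=I_0''(1)>0$. Set $p=m(0)-m(1)$ and $v=m'(1)$. Evaluating and differentiating (9) yields

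$$\|v\|_{\mathcal H}^2=\frac{2(a-b)}e,\quad \langle v,m(1)\rangle=-\frac{a-b}e,\quad \langle p,m(1)\rangle=\frac{\sqrt e-a}e,\quad \langle p,v\rangle=\frac{a-b-\sqrt e}e.\tag{10}$$

In particular, $v\neq0$.

**Limit of the Witness:** With $t_n=s_n-1$, Taylor expansion gives

$$\xi_n=\frac pn+t_nv+o\big(n^{-1}+|t_n|\big).$$

Substitute this in (8). Since $m_n'(s_n)\to v$, we get

$$t_n\|v\|_{\mathcal H}^2=-\frac{\langle p,v\rangle}n+o\big(n^{-1}+|t_n|\big).$$

Thus $t_n=O(1/n)$ and, in the norm of $\mathcal H$,

$$n\xi_n\longrightarrow q:=p-\frac{\langle p,v\rangle}{\|v\|_{\mathcal H}^2}\,v .$$

The function $q$ is rotation invariant, so $q(z_0)=\int q\,\mathrm d\mu=\langle q,m(1)\rangle$. By (10),

$$q(z_0)=\langle p,m(1)\rangle+\tfrac12\langle p,v\rangle=\frac{\sqrt e-a-b}{2e}<0,$$

because $a+b>7/4>\sqrt e$. Finally, $E_n(h)=\xi_n(z_0)$, so

$$\frac{E_n(h)}{\operatorname{MMD}(\mu,\mu_n)}=\frac{n\xi_n(z_0)}{\|n\xi_n\|_{\mathcal H}}\longrightarrow\frac{q(z_0)}{\|q\|_{\mathcal H}}\ne0 .\qquad∎$$
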